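\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LE}{LE-$\mathcal{ALC}$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\fakeparagraph}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\title{Negative Subsumption Queries in Lattice-based\\ Description Logic Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manoorkar and Wang gave polynomial-time algorithms for several types of queries over ABoxes of the description logic \LE. They treated negative subsumption queries $\neg(C_1\sqsubseteq C_2)$ only when $C_1$ and $C_2$ share no concept name. We give a polynomial-time procedure for that case and show that one shared name is too many. There is a fixed negative subsumption query, built from a single concept name with $\wedge$, $\vee$ and a single box operator, whose entailment problem is r.e.-complete, and co-r.e.-complete over finite contexts. The ABoxes used contain iterated boxes. If the query is the input, the same bounds hold for a fixed ABox of three assertions without complex concepts. The construction also gives a lattice with one meet-preserving operator that has one generator, one defining relation and an unsolvable word problem.
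\end{abstract}

\section{Introduction}\label{sec:intro}

Ontology-mediated query answering asks which statements hold in every model of a knowledge base~\cite{DL}. The description logic \LE\ \cite{vdB} brings this question to Formal Concept Analysis~\cite{GW}. Its concepts denote elements of concept lattices, which need not be distributive, and its roles induce modal operators on these lattices. Consistency of its ABoxes can be checked in polynomial time~\cite{vdB}, and this remains true for a fuzzy generalization~\cite{DM}.

In \cite{MW}, Manoorkar and Wang showed that relationship, membership and subsumption queries over \LE\ ABoxes can be answered in polynomial time, as can negations of the first two types. The remaining type is the \emph{negative subsumption query} $\neg(C_1\sqsubseteq C_2)$, which asks whether the data rule out the inclusion of $C_1$ in $C_2$. For this type they propose unraveling, under the restriction that no sub-formula of $C_1$ appears in $C_2$ \cite[Section 3.2]{MW}. Equivalently, the two concepts must have no concept name in common. They leave cyclic TBoxes and universal models for negative queries as future work.

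In this paper, we show that decidability is lost as soon as one common name is allowed. We work in the language of \cite{MW}, which has one box role and one diamond role, and the TBox is always empty.
\begin{itemize}
\item Without a common concept name, negative subsumption queries can be answered in time polynomial in the ABox and the query (Theorem~\ref{thm:ptime}).
\item One fixed query, which contains a single concept name $D$ and no diamond, is undecidable over arbitrary contexts and over finite contexts. The ABoxes need only terms $b:\Box^nD$, for unbounded $n$, and one negated term of this form (Theorem~\ref{thm:main}).
\item If the query is the input, both problems are undecidable for one fixed ABox of three assertions without complex concepts (Theorem~\ref{thm:abox}).
\end{itemize}
Consequently, one fixed TBox axiom makes ABox consistency undecidable, and finite models cannot in general serve as universal models for negative queries. In $\mathcal{ALC}$, by contrast, negative subsumption queries can be answered in exponential time~\cite{DL}.

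The difficulty is that a query supplies only \emph{one} inclusion. In $\mathcal{ALC}$, finitely many inclusions can be merged by means of negation. In a lattice, joining their left sides and meeting their right sides puts every left side below every right side. We accept this and let all inclusions pass through one concept $Z$. Computation takes place in the sets of exponents $n$ for which inequalities such as $c\le\Box^nZ$ hold, and the residues of these exponents keep the different inclusions from interfering.

For lattices without operators, the uniform word problem is solvable in polynomial time~\cite{Cos}. For modular lattices, Hutchinson found an unsolvable presentation with five generators and one relation~\cite{Hut}, and Freese removed the relation~\cite{Fre}. Both results depend on the modular law. Chvalovsk\'y proved that consequence from finitely many premises is undecidable for lattices with a residuated binary operation~\cite{Chv}, using joins to tie parts of a computation together. Gray found a one-relator inverse monoid with an unsolvable word problem~\cite{Gra}. In description logic, conjunctive queries with safe negation were recently shown to be undecidable over DL-Lite$_{core}$ knowledge bases~\cite{MO}.

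Our arithmetic comes from the theory of unary conjunctive grammars. The four rules that generate powers of~$4$ are due to Je\.z~\cite{Jez}. Je\.z and Okhotin simulated computations in the digits of numbers~\cite{JO1}. The device of storing several sets in the residue classes of one set appears in \cite{JO2,OR}. What we add is the realization of such a system by one lattice inequality, together with finite cyclic countermodels for it.

\emph{Structure of the paper.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:queries} proves the upper bound and then the lower bounds. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:conclusion} lists open questions. A routine simulation of Turing machines is given in Appendix~\ref{app:grid}.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the semantics of \LE\ from \cite{vdB,MW} and one fact from computability theory.

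\subsection{Enriched formal contexts}

A \emph{formal context} $(A,X,I)$ has a set $A$ of objects, a set $X$ of features and a relation $I\subseteq A\times X$. For $A'\subseteq A$, let $A'^{\uparrow}$ be the set of features related to all members of $A'$, and define $X'^{\downarrow}$ dually for $X'\subseteq X$. A \emph{formal concept} $c$ has an extension $\val c\subseteq A$ and an intension $\descr c\subseteq X$ with $\val c^\uparrow=\descr c$ and $\descr c^\downarrow=\val c$. Ordered by inclusion of extensions, the formal concepts form a complete lattice. Meets intersect extensions, and joins intersect intensions. We write $\mathbf a$ for the concept with intension $\{a\}^\uparrow$, and $\mathbf x$ for the concept with extension $\{x\}^\downarrow$.

An \emph{enriched formal context} also has relations $R_\Box\subseteq A\times X$ and $R_\Diamond\subseteq X\times A$ that are \emph{$I$-compatible}. This means that, for each of the two relations, the objects related to a given feature form an extension and the features related to a given object form an intension. The modal operators are given by
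\[
\val{\Box c}=\{a\mid aR_\Box x\text{ for all }x\in\descr c\},\qquad
\descr{\Diamond c}=\{x\mid xR_\Diamond a\text{ for all }a\in\val c\}.
\]
We use the following standard facts \cite{Rough}. The operator $\Box$ preserves meets, $\Diamond$ has a right adjoint $\blacksquare$, and
\begin{equation}\label{eq:rel}
aIx\iff\mathbf a\le\mathbf x,\qquad aR_\Box x\iff\mathbf a\le\Box\mathbf x,\qquad xR_\Diamond a\iff\mathbf a\le\blacksquare\mathbf x.
\end{equation}

\subsection{Description logic \LE\ and negative subsumption queries}

Concepts are built from concept names with $\wedge$, $\vee$, $[R_\Box]$ and $\langle R_\Diamond\rangle$. We abbreviate the last two to $\Box$ and $\Diamond$, and write $\Box^n$ for $n$ consecutive boxes. The set of sub-formulas of $C$ is $sub(C)$. An ABox is a finite set of terms
\[
bIy,\qquad bR_\Box y,\qquad yR_\Diamond b,\qquad b:C,\qquad y::C,
\]
and negations of such terms. The first three are \emph{relational}. An interpretation consists of an enriched formal context and an assignment of objects, features and formal concepts to the respective names. It satisfies $b:C$ if $b\in\val C$, satisfies $y::C$ if $y\in\descr C$, and satisfies $C_1\sqsubseteq C_2$ if $C_1\le C_2$. When the interpretation is fixed, we do not distinguish an expression from its value.

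For $q=\neg(C_1\sqsubseteq C_2)$, we write $\A\models q$ if no model of $\A$ satisfies $C_1\sqsubseteq C_2$. We write $\A\models_\fin q$ if no model of $\A$ with finitely many objects and features does.

\subsection{Inseparable sets}\label{ssec:insep}

Fix a deterministic Turing machine $\M$ whose sets of accepted and of rejected inputs are effectively inseparable. On other inputs $\M$ runs forever. Such a machine exists, and every r.e.\ set that contains one of these two sets and is disjoint from the other is creative, hence r.e.-complete under many-one reductions \cite[Chapters 7 and 11]{Rog}.

\section{Negative subsumption queries over \LE\ ABoxes}\label{sec:queries}

We begin with a calculus that is complete for all negative subsumption queries and runs in polynomial time when no name is shared. The rest of the section proves the lower bounds.

\subsection{Queries with no shared concept name}\label{ssec:ptime}

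Fix $\A$, $C_1$ and $C_2$, and let $\mathcal S$ be the set of all sub-formulas occurring in them. A \emph{judgement} has the form $\lambda\vdash_u\mu$. Here $\lambda$ is a member of $\mathcal S$ or an object name of $\A$, $\mu$ is a member of $\mathcal S$ or a feature name of $\A$, and $u\in\{\Box,\Diamond\}^*$. We write $\epsilon$ for the empty word. The judgements $J(t)$ of the five types of terms $t$ above are, in order,
\[
b\vdash_\epsilon y,\qquad b\vdash_\Box y,\qquad b\vdash_\Diamond y,\qquad b\vdash_\epsilon C,\qquad C\vdash_\epsilon y.
\]
The axioms are $D\vdash_\epsilon D$ for concept names $D\in\mathcal S$, and $J(t)$ for unnegated relational terms $t\in\A$. The rules, restricted to concepts in $\mathcal S$, are as follows.
\begin{gather*}
\frac{C\vdash_u\mu}{b\vdash_u\mu}\ (b:C\in\A)\qquad
\frac{\lambda\vdash_uC}{\lambda\vdash_uy}\ (y::C\in\A)\qquad
\frac{\lambda\vdash_uC_1\quad C_2\vdash_v\mu}{\lambda\vdash_{uv}\mu}\ (\sqsubseteq)\\[2mm]
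\frac{E_i\vdash_u\mu}{E_1\wedge E_2\vdash_u\mu}\qquad
\frac{\lambda\vdash_uE_1\quad\lambda\vdash_uE_2}{\lambda\vdash_uE_1\wedge E_2}\qquad
\frac{E_1\vdash_u\mu\quad E_2\vdash_u\mu}{E_1\vee E_2\vdash_u\mu}\qquad
\frac{\lambda\vdash_uE_i}{\lambda\vdash_uE_1\vee E_2}\\[2mm]
\frac{E\vdash_u\mu}{\Box E\vdash_{\Box u}\mu}\qquad
\frac{\lambda\vdash_{u\Box}E}{\lambda\vdash_u\Box E}\qquad
\frac{E\vdash_{\Diamond u}\mu}{\Diamond E\vdash_u\mu}\qquad
\frac{\lambda\vdash_uE}{\lambda\vdash_{u\Diamond}\Diamond E}
\end{gather*}
The completeness proof below is an instance of the frame method of \cite{GJ,GJLPT}.

\begin{lemma}\label{lem:calculus}
$\A\models\neg(C_1\sqsubseteq C_2)$ iff $J(t)$ is derivable for some $\neg t\in\A$.
\end{lemma}

\begin{proof}
\textbf{Soundness.} Let $\hat u$ be the operator obtained from $u$ by replacing each $\Diamond$ with $\blacksquare$. Read $\lambda\vdash_u\mu$ as $\lambda\le\hat u\mu$, with $b$ and $y$ standing for $\mathbf b$ and $\mathbf y$. By \eqref{eq:rel}, $J(t)$ is then equivalent to $t$. Since $\hat u$ preserves meets and $\blacksquare$ is right adjoint to $\Diamond$, the axioms and rules are valid in every model of $\A$ and $C_1\sqsubseteq C_2$. If $J(t)$ is derivable and $\neg t\in\A$, there is no such model.

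\textbf{Completeness.} Take the pairs $(\lambda,u)$ as objects and the pairs $(v,\mu)$ as features. Relate them by $I$, by $R_\Box$ and by the converse of $R_\Diamond$ when $\lambda\vdash_{uv}\mu$, $\lambda\vdash_{u\Box v}\mu$ and $\lambda\vdash_{u\Diamond v}\mu$, respectively, are derivable. The middle letter can be attached to either $u$ or $v$, so both roles are $I$-compatible. Interpret $b$ as $(b,\epsilon)$, $y$ as $(\epsilon,y)$, and $D$ as the concept with extension $\{(\epsilon,D)\}^\downarrow$.

We claim that $(\epsilon,E)\in\descr E$ and $(E,\epsilon)\in\val E$ for all $E\in\mathcal S$. Equivalently,
\begin{equation}\label{eq:truth}
(\lambda,u)\in\val E\ \Rightarrow\ \lambda\vdash_uE,\qquad\qquad (v,\mu)\in\descr E\ \Rightarrow\ E\vdash_v\mu.
\end{equation}
We use induction on $E$. For names, the claim follows from the definition and the axiom.

For $E_1\wedge E_2$, the first implication follows from the right rule for $\wedge$. By induction and the left rule, $(E_1\wedge E_2,\epsilon)$ has every feature in $\descr{E_i}$, so it lies in $\val{E_i}$ for $i=1,2$.

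If $(\lambda,u)\in\val{\Box E}$, then $(\lambda,u)R_\Box(\epsilon,E)$, and the right rule for $\Box$ gives $\lambda\vdash_u\Box E$. By induction and the left rule, $(\Box E,\epsilon)$ is $R_\Box$-related to every feature in $\descr E$, so it lies in $\val{\Box E}$. The cases $\vee$ and $\Diamond$ are dual.

By \eqref{eq:truth} and the rule $(\sqsubseteq)$, every object in $\val{C_1}$ has every feature in $\descr{C_2}$. So the inclusion holds. The unnegated terms of $\A$ hold by the axioms, \eqref{eq:truth} and the first two rules. Finally, if $\neg t\in\A$ and $t$ holds, then $J(t)$ is derivable, by definition or by \eqref{eq:truth}. If no such judgement is derivable, we therefore have a model of $\A$ and the inclusion.
\end{proof}

\begin{theorem}\label{thm:ptime}
If $C_1$ and $C_2$ share no concept name, then $\A\models\neg(C_1\sqsubseteq C_2)$ can be decided in time polynomial in the total size $n$ of $\A$, $C_1$ and $C_2$.
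\end{theorem}

\begin{proof}
Call $\lambda\vdash_u\mu$ \emph{crossed} if $\lambda\in sub(C_2)$ and $\mu\in sub(C_1)$. No axiom is crossed, and every rule with a crossed conclusion has a crossed premise. So no crossed judgement is derivable.

Read a derivation of some $J(t)$ from the root upwards. Above the left premise of $(\sqsubseteq)$, the right-hand side stays in $sub(C_1)$, so a second use of $(\sqsubseteq)$ would have a crossed right premise. The same argument applies above the right premise. Hence each branch uses $(\sqsubseteq)$ at most once.

Along a branch, the word grows only by a $\Diamond$ at the front or a $\Box$ at the back, and each such step removes a connective. All other steps replace the word by a factor of itself. Thus all words lie in $\Diamond^*\Box^*$ and have length at most $4n+1$. There are $O(n^4)$ judgements of this kind. We compute the closure of the axioms under the rules within this set and apply Lemma~\ref{lem:calculus}.
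\end{proof}

\subsection{Queries with one shared concept name}\label{ssec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are concepts $C_1^*$ and $C_2^*$, built from one concept name $D$ with $\wedge$, $\vee$ and $\Box$, such that for $q^*=\neg(C_1^*\sqsubseteq C_2^*)$:
\begin{enumerate}
\item deciding $\A\models q^*$ for a given ABox $\A$ is r.e.-complete;
\item deciding $\A\models_\fin q^*$ for a given ABox $\A$ is co-r.e.-complete.
\end{enumerate}
Both lower bounds hold for consistent ABoxes that consist of terms $b:\Box^nD$ and one term $\neg(b:\Box^kD)$, with a single object name $b$.
\end{theorem}

We first simulate $\M$ by rules about sums of sets of numbers, and then pack these rules into one inclusion. Acceptance will force the query to hold, while rejection will give a finite countermodel.

\fakeparagraph{Grid programs.}
A \emph{grid program} has finitely many colours and finitely many rules
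\[
\alpha\leftarrow(\beta_1,d_1),\dots,(\beta_k,d_k),
\]
where $k\ge1$, $\alpha$ and the $\beta_r$ are colours, and $d_r\in\{(1,0),(0,1)\}$. A \emph{fact} $\alpha(g)$ gives the colour $\alpha$ to a point $g\in\N^2$. The rule adds $\alpha(g)$ whenever all the facts $\beta_r(g-d_r)$ are present. We write $\overline G$ for the closure of a set $G$ of facts under the rules.

\begin{lemma}\label{lem:grid}
There are a grid program with a colour $\acc$, and a computable map from inputs $w$ to finite sets $G_w$ of facts not of colour $\acc$, such that:
\begin{enumerate}
\item if $\M$ accepts $w$, then $\overline{G_w}$ contains a fact of colour $\acc$;
\item if $\M$ rejects $w$, then $\overline{G_w}$ is finite, contains no fact of colour $\acc$, and each of its facts $\alpha(i,j)$ has $j\ge i+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

\fakeparagraph{Sum rules.}
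Let $B=\{1,2,3,6\}$, and let $\mathcal N$ be the disjoint union of $B$ and the set of colours. We use one unknown set $S_\alpha$ for each $\alpha\in\mathcal N$. Sums and shifts of sets are taken elementwise. The four \emph{base rules}, taken from \cite{Jez}, are
\begin{align*}
S_1&\supseteq(S_1+S_3)\cap(S_2+S_2),& S_2&\supseteq(S_1+S_1)\cap(S_2+S_6),\\
S_3&\supseteq(S_1+S_2)\cap(S_6+S_6),& S_6&\supseteq(S_1+S_2)\cap(S_3+S_3).
\end{align*}
Put $\gamma(1,0)=3$ and $\gamma(0,1)=6$. For each rule of the grid program we add
\begin{equation}\label{eq:gridrule}
S_\alpha\supseteq(S_1+S_2)\cap\bigcap_{r=1}^k\bigl(S_{\beta_r}+S_{\gamma(d_r)}\bigr).
\end{equation}
The last rule is $S_\acc\supseteq(S_\acc+S_1)-2$. All these \emph{sum rules} have the shape
\begin{equation}\label{eq:shape}
S_\alpha\supseteq\Bigl(\,\bigcap_{r}(S_{\beta_r}+S_{\gamma_r})\Bigr)-\theta,\qquad \beta_r\in\mathcal N,\quad\gamma_r\in B,\quad\theta\in\{0,2\}.
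\end{equation}

Encode a point by $\nu(i,j)=4^i+2\cdot4^j$, and define sets of \emph{seeds} by
\[
\Sigma_0=\{(\gamma,\gamma)\mid\gamma\in B\},\qquad
\Sigma_w=\Sigma_0\cup\{(\nu(g),\alpha)\mid\alpha(g)\in G_w\}.
\]
A seed $(n,\alpha)$ is the requirement $n\in S_\alpha$. We call $(n,\alpha)$ \emph{derivable} from $\Sigma_w$ if $n\in S_\alpha$ follows from the seeds by applications of sum rules that produce positive integers only. Note that a derivable pair $(n,\gamma)$ with $\gamma\in B$ is already derivable from $\Sigma_0$ by the base rules.

\begin{lemma}\label{lem:sums}
\leavevmode
\begin{enumerate}
\item If $\M$ accepts $w$, then $(1,\acc)$ is derivable from $\Sigma_w$.
\item If $\M$ rejects $w$, then for some $p\ge1$ there are sets $S_\alpha\subseteq\Z_p$ that satisfy the seeds $\Sigma_w$ and all sum rules modulo $p$, with $S_\acc=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
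\textbf{Item 1.} Suppose that $\gamma4^n\in S_\gamma$ has been derived for all $\gamma\in B$. The identities
\[
4=1+3=2+2,\qquad 8=4+4=2+6,\qquad 12=4+8=6+6,
\]
multiplied by $4^n$, give $\gamma4^{n+1}\in S_\gamma$ for $\gamma=1,2,3$ in turn. The first base rule then gives $4^{n+2}\in S_1$, and $24=16+8=12+12$ gives $6\cdot4^{n+1}\in S_6$. So $\gamma4^n\in S_\gamma$ is derivable for all $n$.

We have $\nu(i+1,j)=\nu(i,j)+3\cdot4^i$ and $\nu(i,j+1)=\nu(i,j)+6\cdot4^j$. By induction and \eqref{eq:gridrule}, $(\nu(g),\alpha)$ is derivable for every $\alpha(g)\in\overline{G_w}$. Hence some number enters $S_\acc$. Since $1\in S_1$, the last rule lowers it step by step to $1$.

\textbf{Item 2.} Choose $T\ge5$ such that $T\ge j+2$ for all $\alpha(i,j)\in\overline{G_w}$, and let $p=4^T-1$. In $\Z_p$, put
\[
S_\gamma=\{\gamma4^n\mid n\in\N\}\quad(\gamma\in B),\qquad
S_\alpha=\{\nu(g)\mid\alpha(g)\in\overline{G_w}\}\quad(\alpha\text{ a colour}).
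\]
The seeds hold. Since $S_\acc=\emptyset$, so does the last rule.

Each residue has a unique expansion with $T$ digits in base $4$, not all equal to $3$. Multiplication by $4$ rotates the digits, so we index their positions modulo $T$. The \emph{pattern} of a residue is the multiset of its non-zero digits. For $\gamma=1,2,3$, the set $S_\gamma$ consists of the residues with pattern $\gamma$. A member of $S_6$ has a digit $2$ at some position $l$ and a digit $1$ at position $l+1$. Adding with and without overlap gives the following possibilities.
\begin{center}
\begin{tabular}{|l|l||l|l|}
\hline
sum & patterns & sum & patterns\\
\hline
$S_1+S_1$ & $11,\ 2$ & $S_2+S_6$ & $122,\ 23,\ 2$\\
$S_1+S_2$ & $12,\ 3$ & $S_3+S_3$ & $33$, or a member of $S_6$\\
$S_1+S_3$ & $13,\ 1$ & $S_6+S_6$ & $1122,\ 123,\ 3$\\
$S_2+S_2$ & $22,\ 1$ & &\\
\hline
\end{tabular}
\end{center}
The four base rules can be read off this table.

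For \eqref{eq:gridrule}, let $\beta(i,j)\in\overline{G_w}$. Then $j-i\not\equiv0,\pm1\pmod T$. The residue $\nu(i,j)+3\cdot4^l$ is $\nu(i+1,j)$ if $l\equiv i$. It has pattern $111$ if $l\equiv j$, and $123$ otherwise. The residue $\nu(i,j)+6\cdot4^l$ is $\nu(i,j+1)$ if $l\equiv j$. It has pattern $123$ if $l\equiv i$ or $l\equiv j-1$, pattern $222$ if $l\equiv i-1$, and $1122$ otherwise. In both cases, only the first alternative lies in $S_1+S_2$.

So a member of the right side of \eqref{eq:gridrule} equals, for each $r$, some $\nu(g_r+d_r)$ with $\beta_r(g_r)\in\overline{G_w}$. The points $g_r+d_r$ lie in $\{0,\dots,T-1\}^2$, where $\nu$ is injective modulo $p$. They are therefore all the same point $g$, and the grid rule gives $\alpha(g)\in\overline{G_w}$.
\end{proof}

\subsection{Packing the sum rules into one inclusion}\label{ssec:packing}

Let $m=5^{2|\mathcal N|}$. Give each $\alpha\in\mathcal N$ two \emph{tags} $e_\alpha^0$ and $e_\alpha^1$, using each of the powers $1,5,\dots,m/5$ once, with $e_\acc^0=1$. Uniqueness of expansions in base $5$ gives the following property.
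\begin{quote}
(T)\ \ If two sums of at most four tags are congruent modulo $m$, then they contain the same tags with the same multiplicities.
\end{quote}
A pair $(n,\alpha)$ has two \emph{codes},
\[
[n,\alpha]^\varepsilon=m(n-1)+e_\alpha^\varepsilon\qquad(\varepsilon=0,1).
\]
In particular, $[1,\acc]^0=1$. Let $F_0$ and $F_w$ be the sets of all codes of the seeds in $\Sigma_0$ and $\Sigma_w$. Then $F_0\subseteq F_w$, the members of $F_0$ lie between $1$ and $6m$, and $1\notin F_w$.

For each sum rule \eqref{eq:shape} and each $\varepsilon\in\{0,1\}$, form the set $K$ of all the integers
\[
\kappa_{r,\eta}=m(1-\theta)+e_\alpha^\varepsilon-e_{\beta_r}^\eta-e_{\gamma_r}^\eta,
\]
where $r$ ranges over the conjuncts of the rule and $\eta\in\{0,1\}$. These shifts are chosen so that
\begin{equation}\label{eq:code}
[n,\beta_r]^\eta+[n',\gamma_r]^\eta+\kappa_{r,\eta}=[n+n'-\theta,\alpha]^\varepsilon.
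\end{equation}
Let $\K$ be the family of all these sets $K$, and let $\K_0$ be the subfamily coming from the base rules. Every shift is less than $2m$, and the shifts in members of $\K_0$ are positive. For a set $W$ of integers or residues, write
\[
K[W]=\bigcap_{\kappa\in K}(W+\kappa).
\]

\fakeparagraph{The query.}
Define
\[
Z=\Box^{8m}D,\qquad P=\bigwedge_{f\in F_0}\Box^fZ,\qquad Q=\bigvee_{f\in F_0}\Box^{6m-f}D,
\]
\[
C_1^*=Z\vee\bigvee_{K\in\K}\ \bigwedge_{\kappa\in K}\Box^{2m-\kappa}Q,\qquad\qquad
C_2^*=Z\wedge\bigwedge_{K\in\K_0}\ \bigvee_{\kappa\in K}\Box^{\kappa}P.
\]
These concepts do not depend on $w$. Since $Z\le C_1^*$ and $C_2^*\le Z$, the inequality $C_1^*\le C_2^*$ is equivalent to the conjunction of
\begin{align}
\bigwedge_{\kappa\in K}\Box^{2m-\kappa}Q&\le Z&&(K\in\K),\label{eq:meet}\\
Z&\le\bigvee_{\kappa\in K}\Box^\kappa P&&(K\in\K_0).\label{eq:join}
\end{align}
The input enters through the concept $P_w=\bigwedge_{f\in F_w}\Box^fZ$.

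\begin{lemma}\label{lem:accept}
Take any lattice with a unary operation $\Box$ that preserves binary meets, and any element $D$ for which $C_1^*\le C_2^*$. If $\M$ accepts $w$, then $P_w\le\Box Z$.
\end{lemma}

\begin{proof}
For an element $c$ of the lattice, put
\[
U(c)=\{n\in\N\mid c\le\Box^nZ\},\qquad V=\{n\in\N\mid Z\le\Box^{n+2m}Q\}.
\]
Then $F_0\subseteq U(P)$ and $F_w\subseteq U(P_w)$. Also $F_0\subseteq V$, because $Z=\Box^{f+2m}\Box^{6m-f}D\le\Box^{f+2m}Q$ for $f\in F_0$. Since $\Box$ is monotone, $s\in U(c)+V$ implies $c\le\Box^{s+2m}Q$. We deduce two closure properties.

\textbf{(a)} \emph{If $K\in\K$, then $K[U(c)+V]\cap\N\subseteq U(c)$.} Let $k$ belong to the left side. For each $\kappa\in K$, we have $k-\kappa\in U(c)+V$, and so $c\le\Box^k\Box^{2m-\kappa}Q$. As $\Box^k$ preserves finite non-empty meets, \eqref{eq:meet} gives $c\le\Box^kZ$.

\textbf{(b)} \emph{If $K\in\K_0$, then $K[U(P)+V]\subseteq V$.} Let $k$ belong to the left side. For each $\kappa\in K$, we have $P\le\Box^{k-\kappa+2m}Q$. Since $\kappa>0$, this gives $\Box^\kappa P\le\Box^{k+2m}Q$. By \eqref{eq:join}, $Z\le\Box^{k+2m}Q$.

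Next, both codes of every pair derivable from $\Sigma_0$ by the base rules lie in $U(P)\cap V$. This holds for the seeds. Suppose that $(n,\alpha)$ is obtained by a base rule from pairs for which it holds. By \eqref{eq:code}, $[n,\alpha]^\varepsilon\in K[U(P)+V]$ for the set $K$ of that rule and $\varepsilon$. Now (a) and (b) apply.

A second induction shows that both codes of every pair derivable from $\Sigma_w$ lie in $U(P_w)$. In an application of \eqref{eq:shape}, the codes of the first summands lie in $U(P_w)$ by induction. The codes of the second summands lie in $V$ by the previous paragraph, since $\gamma_r\in B$. So \eqref{eq:code} and (a) apply.

By Lemma~\ref{lem:sums}(1), $1=[1,\acc]^0\in U(P_w)$.
\end{proof}

The inequalities \eqref{eq:meet} and \eqref{eq:join} act on all exponents, whatever their tags. The next lemma shows that the two copies of each tag prevent unintended applications. For $n\in\Z_p$, the code $[n,\alpha]^\varepsilon$ is a well-defined element of $\Z_{mp}$, and it determines $n$, $\alpha$ and $\varepsilon$.

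\begin{lemma}\label{lem:pack}
Let the sets $S_\alpha\subseteq\Z_p$ satisfy all sum rules, and let $W\subseteq\Z_{mp}$ be the set of all $[n,\alpha]^\varepsilon$ with $n\in S_\alpha$ and $\varepsilon\in\{0,1\}$. Then, for every $K\in\K$,
\[
K[W]=\emptyset\qquad\text{and}\qquad K[W+W]\subseteq W.
\]
\end{lemma}

\begin{proof}
Let $K$ come from the rule \eqref{eq:shape} and $\varepsilon$. Every member of $W$ is congruent to its tag modulo $m$.

Suppose that $k\in K[W]$. Fix $r$, and let $\tau_\eta$ be the tag of $k-\kappa_{r,\eta}$. Then
\[
\tau_0+e_{\beta_r}^1+e_{\gamma_r}^1\equiv\tau_1+e_{\beta_r}^0+e_{\gamma_r}^0\pmod m.
\]
The right side has at least two tags with superscript $0$, and the left side has at most one. This contradicts (T).

Now suppose that $k\in K[W+W]$. Fix $r$, and write $k-\kappa_{r,\eta}$ as a sum of two members of $W$ with tags $\tau_\eta$ and $\tau'_\eta$. Then
\[
\tau_0+\tau_0'+e_{\beta_r}^1+e_{\gamma_r}^1\equiv\tau_1+\tau_1'+e_{\beta_r}^0+e_{\gamma_r}^0\pmod m.
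\]
By (T), $\tau_0$ and $\tau_0'$ are $e_{\beta_r}^0$ and $e_{\gamma_r}^0$ in some order. By \eqref{eq:code}, $k=[n_r-\theta,\alpha]^\varepsilon$ for some $n_r\in S_{\beta_r}+S_{\gamma_r}$. Since $k$ determines $n_r$, all the $n_r$ are equal. The sum rule gives $n_r-\theta\in S_\alpha$, so $k\in W$.
\end{proof}

\subsection{Finite countermodels}\label{ssec:models}

For $N\ge2$ and $W\subseteq\Z_N$, define a context $\mathbb F(N,W)$ with objects $a_i,b_i$ and features $x_j,y_j$, for $i,j\in\Z_N$. The relation $I$ holds under the following conditions.
\begin{center}
\begin{tabular}{|c|cc|}
\hline
$I$ & $x_j$ & $y_j$\\
\hline
$a_i$ & $j-i=0$ & $j-i\in W$\\
$b_i$ & $j-i\in W$ & $j-i\in W+W$\\
\hline
\end{tabular}
\end{center}
The map $\sigma$ that raises all indices by one preserves $I$. For an object $o$ and a feature $\xi$, let $oR_\Box\xi$ iff $oI\sigma(\xi)$, and let $R_\Diamond$ be the converse of $R_\Box$. The objects related to $\xi$ form the set $\{\sigma(\xi)\}^\downarrow$, and the features related to $o$ form the set $\{\sigma^{-1}(o)\}^\uparrow$. So both roles are $I$-compatible. Moreover, $\val{\Box c}=\sigma[\val c]$. Thus $\Box$ is an automorphism of the concept lattice, and it raises the index of each of $\mathbf a_i,\mathbf b_i,\mathbf x_i,\mathbf y_i$ by one.

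We have $\mathbf a_i=\mathbf x_i$. Indeed, $a_iIx_i$ gives $\mathbf a_i\le\mathbf x_i$. For the converse, we must check that $oIx_i$ and $a_iI\xi$ imply $oI\xi$. This is immediate if $o=a_i$ or $\xi=x_i$. Otherwise $o=b_k$ and $\xi=y_j$ with $i-k\in W$ and $j-i\in W$, so $j-k\in W+W$.

Interpret $D$ as $\mathbf x_{-8m}$. Then $\Box^nZ=\mathbf a_n=\mathbf x_n$ for all $n\in\N$, and therefore
\begin{equation}\label{eq:member}
b_0\in\val{\Box^nZ}\iff n\in W\pmod N.
\end{equation}

\begin{lemma}\label{lem:reject}
If $\M$ rejects $w$, then for some $N$ and $W$ the above interpretation over $\mathbb F(N,W)$ satisfies:
\begin{enumerate}
\item $b_0\in\val{P_w}$ and $b_0\notin\val{\Box Z}$;
\item $C_1^*\le C_2^*$;
\item $Z\le P_w\vee\Box Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p$ and the sets $S_\alpha$ from Lemma~\ref{lem:sums}(2). Let $N=mp$, and let $W$ be as in Lemma~\ref{lem:pack}. Then $W$ contains $F_w$ modulo $N$. No member of $W$ has tag $1$, because $S_\acc=\emptyset$. Item~1 follows from \eqref{eq:member}.

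For item 2, we have $\mathbf b_0\le P$ and $Q=\bigvee_{f\in F_0}\mathbf a_{-2m-f}\le\mathbf y_{-2m}$, since $F_0\subseteq W$. Hence
\[
\Box^{2m-\kappa}Q\le\mathbf y_{-\kappa}\quad(\kappa\le2m),\qquad\qquad\mathbf b_\kappa\le\Box^\kappa P\quad(\kappa\ge0).
\]
To prove \eqref{eq:meet}, consider an object that has the feature $y_{-\kappa}$ for all $\kappa\in K$. It cannot be $a_i$, as this would give $-i\in K[W]=\emptyset$. If it is $b_i$, then $-i\in K[W+W]\subseteq W$, so it has the feature $x_0$. Thus $\bigwedge_{\kappa\in K}\mathbf y_{-\kappa}\le\mathbf x_0=Z$.

To prove \eqref{eq:join}, consider a feature of all the objects $b_\kappa$ with $\kappa\in K$. It cannot be $x_j$, as this would give $j\in K[W]=\emptyset$. If it is $y_j$, then $j\in K[W+W]\subseteq W$, so it is a feature of $a_0$. Thus $Z=\mathbf a_0\le\bigvee_{\kappa\in K}\mathbf b_\kappa$.

For item 3, we show that $b_0$ and $a_1$ have no common feature. A common feature $x_j$ would give $1=j\in W$. A common feature $y_j$ would give $j\in(W+W)\cap(W+1)$. As $1$ is itself a tag, (T) would then provide a member of $W$ with tag $1$. Both are impossible. So $\mathbf b_0\vee\mathbf a_1$ is the top concept, and it lies below $P_w\vee\Box Z$.
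\end{proof}

\subsection{Undecidability and its consequences}\label{ssec:undec}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The relation $\A\models q^*$ is r.e.\ by Lemma~\ref{lem:calculus}. The relation $\A\not\models_\fin q^*$ is r.e.\ because finite interpretations can be enumerated and checked. For the lower bounds, let
\[
\A_w=\{\,b:\Box^fZ\mid f\in F_w\,\}\cup\{\neg(b:\Box Z)\}.
\]
This ABox is computable from $w$ and has the stated form. It is consistent: since $1\notin F_w$, \eqref{eq:member} shows that it holds in $\mathbb F(N,F_w)$ for any $N>\max F_w$, with $b$ interpreted as $b_0$.

If $\M$ accepts $w$, then $\A_w\models q^*$ by Lemma~\ref{lem:accept}. If $\M$ rejects $w$, then $\A_w\not\models_\fin q^*$ by Lemma~\ref{lem:reject}. So each of the two disjoint r.e.\ sets
\[
\{w\mid\A_w\models q^*\}\qquad\text{and}\qquad\{w\mid\A_w\not\models_\fin q^*\}
\]
contains one of the inseparable sets and misses the other. By Section~\ref{ssec:insep}, both are r.e.-complete.
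\end{proof}

The ABoxes $\A_w$ have unbounded modal depth. If the query may vary, the ABox needs no complex concept at all.

\begin{theorem}\label{thm:abox}
Let $\A_0=\{b:D',\ y::D',\ \neg(bR_\Box y)\}$, where $D'$ is a concept name. For a given negative subsumption query $q$, deciding $\A_0\models q$ is r.e.-complete, and deciding $\A_0\models_\fin q$ is co-r.e.-complete. The lower bounds hold for queries with two concept names and no diamond.
\end{theorem}

\begin{proof}
The upper bounds are as before. Let $q_w$ be the negation of
\[
C_1^*\vee D'\ \sqsubseteq\ C_2^*\wedge D'\wedge(P_w\vee\Box Z).
\]
This inclusion holds iff $C_1^*\le C_2^*$, $D'=Z$ and $Z\le P_w\vee\Box Z$.

Suppose that $\M$ accepts $w$ and that a model of $\A_0$ satisfies the inclusion. Lemma~\ref{lem:accept} gives $Z\le\Box Z$. Hence $\mathbf b\le D'\le\Box D'\le\Box\mathbf y$, which contradicts $\neg(bR_\Box y)$. So $\A_0\models q_w$.

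If $\M$ rejects $w$, take the interpretation of Lemma~\ref{lem:reject}, and interpret $D'$, $b$ and $y$ as $Z$, $a_0$ and $x_0$. The inclusion holds, and $\A_0$ holds because $a_0$ lacks the feature $x_1$. So $\A_0\not\models_\fin q_w$. We conclude by Section~\ref{ssec:insep}.
\end{proof}

The first corollary concerns the extensions proposed in \cite[Section 5]{MW}.

\begin{corollary}\label{cor:dl}
\leavevmode
\begin{enumerate}
\item ABox consistency with respect to the one-axiom TBox $\{C_1^*\equiv C_1^*\wedge C_2^*\}$ is undecidable, and so is consistency over finite contexts.
\item There is a consistent ABox $\A$ with $\A\not\models q^*$ all of whose finite models satisfy $q^*$. Hence no finite model of $\A$, and no family of finite models of $\A$, is universal for $q^*$.
\item Among the ABoxes with $\A\not\models_\fin q^*$, the size of a smallest countermodel is not bounded by any computable function of $|\A|$.
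\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 restates Theorem~\ref{thm:main}. If item 2 failed, then $\{w\mid\A_w\models q^*\}$ would be both r.e.\ and co-r.e. If item 3 failed, then $\A\models_\fin q^*$ would be decidable by exhaustive search.
\end{proof}

The second corollary is purely algebraic.

\begin{corollary}\label{cor:alg}
Let $\mathsf C$ be a class of lattices with a unary operation $\Box$ preserving binary meets, and suppose that $\mathsf C$ contains every finite lattice equipped with an automorphism. It is undecidable, for a given term $s$ in the variable $D$, whether $C_1^*\le C_2^*$ implies $s\le\Box Z$ throughout $\mathsf C$. In particular, there is a presentation with one generator and one relation whose word problem is unsolvable, both for lattices with a meet-preserving operator and for lattices with an automorphism.
\end{corollary}

\begin{proof}
Take $s=P_w$. By Lemmas~\ref{lem:accept} and~\ref{lem:reject}, a decision procedure would separate the accepted inputs of $\M$ from the rejected ones.
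\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the two sides of the boundary.

\fakeparagraph{No shared name.}
Let $RM$, $DM$ and $AM$ stand for recent, drama and award-winning movies. Consider
\[
\A=\{b:\Box(RM\wedge DM),\ y::AM,\ \neg(bR_\Box y)\},\qquad q=\neg(RM\wedge DM\sqsubseteq AM).
\]
The rules for $\wedge$ give $RM\wedge DM\vdash_\epsilon RM\wedge DM$. The left rule for $\Box$ and the first term of $\A$ then give $b\vdash_\Box RM\wedge DM$. The second term gives $AM\vdash_\epsilon y$. One use of $(\sqsubseteq)$ yields $b\vdash_\Box y$, which is the judgement of the negated term. So the answer to $q$ is `Yes'.

\fakeparagraph{One arithmetic step.}
The first base rule derives $4\in S_1$ from $4=1+3=2+2$. Its set $K$ for $\varepsilon=0$ consists of the four shifts
\[
m+e_1^0-e_1^\eta-e_3^\eta\qquad\text{and}\qquad m+e_1^0-2e_2^\eta\qquad(\eta=0,1).
\]
Let $k=[4,1]^0=3m+e_1^0$. For each $\kappa\in K$, the number $k-\kappa$ is $[1,1]^\eta+[3,3]^\eta$ or $[2,2]^\eta+[2,2]^\eta$. It is thus a sum of two members of $F_0$, and so $P\le\Box^{k-\kappa+2m}Q$.

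Under the inclusion, these four inequalities give $P\le\Box^kZ$ by \eqref{eq:meet} and $Z\le\Box^{k+2m}Q$ by \eqref{eq:join}. The new number is now available both as a first and as a second summand. This feedback between the two sides of the inclusion is what the absence of crossed judgements excludes in Theorem~\ref{thm:ptime}.

\section{Conclusion and future work}\label{sec:conclusion}

Negative subsumption queries over \LE\ ABoxes can be answered in polynomial time when their two concepts share no name. With one shared name, a fixed query is undecidable over arbitrary contexts and over finite contexts. The proof leaves three questions open.

\fakeparagraph{Small queries.} We made no attempt to keep $q^*$ short, and its modal depth is very large. What is the least modal depth of an undecidable query with one concept name?

\fakeparagraph{One definition.} Both sides of our axiom are complex. Does undecidability persist for a TBox consisting of one cyclic definition $D\equiv C$?

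\fakeparagraph{Restricted roles.} Our countermodels interpret $\Box$ as a shift, so they do not validate laws such as $\Box c\le c$. The lower bounds therefore say nothing about contexts that are required to satisfy such laws.

\appendix

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

We may assume that $\M$ has one tape, infinite to the right, and never moves off its left end. Write a configuration as a word $c_0\cdots c_\ell$ with end markers $c_0=\triangleright$ and $c_\ell=\triangleleft$. Exactly one inner symbol is a \emph{head symbol}, that is, a pair of a state and a tape symbol. When the head is at position $\ell-1$, the next step inserts a blank cell before $\triangleleft$.

The successor of a non-halting configuration is then described by finitely many \emph{local laws} of two kinds.
\begin{enumerate}
\item For $0\le s\le\ell$, the new symbol at position $s$ is determined by the old symbols at the positions in $\{s-1,s,s+1\}\cap[0,\ell]$. The window has two cells if the old symbol at $s$ is an end marker, and three cells otherwise.
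\item If a head symbol is directly followed by $\triangleleft$, then a new $\triangleleft$ appears one position to the right of the old one.
\end{enumerate}
We include only laws whose windows occur in non-halting configurations. So no window contains a halting head symbol. A law whose window has no head symbol copies the old symbol at position $s$.

\fakeparagraph{The program.}
Represent the symbol $c$ at position $s$ of row $t$ by the fact $c(t,t+s+2)$. Let $G_w$ represent the initial configuration on $w$ as row $0$. For each symbol $c$, put $c^{(0)}=c$ and add auxiliary colours $c^{(1)},c^{(2)},c^{(3)}$ with the rules
\[
c^{(k+1)}\leftarrow(c^{(k)},(0,1))\qquad(k=0,1,2).
\]
A local law for position $s$ reads symbols at positions $s+1-k$ with $0\le k\le3$. Turn it into the grid rule that has the premise $(c^{(k)},(1,0))$ whenever the law reads $c$ at position $s+1-k$. This premise holds for the point $(t+1,t+s+3)$ exactly when $c$ is at position $s+1-k$ of row $t$. Finally, add $\acc\leftarrow(c,(0,1))$ for each accepting head symbol $c$.

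By induction, row $t$ of $\overline{G_w}$ is exactly the configuration at time $t$, up to and including the halting time. This proves item~1.

\fakeparagraph{Rejection.}
Suppose that $\M$ rejects at time $t_0$, in a configuration $c_0\cdots c_\ell$ with the head at position $s_0$. No law reads the halting head symbol, so every later row is a partial copy of row $t_0$ without a head symbol. In particular, the colour $\acc$ never appears.

Position $s$ is filled in such a row only if all positions in $\{s-1,s,s+1\}\cap[0,\ell]$ of the previous row carry symbols other than the halting one. By induction on $k\ge1$, row $t_0+k$ has no symbol within distance $k$ of $s_0$. Hence all rows from $t_0+\ell$ on are empty. Each symbol produces only three auxiliary facts, so $\overline{G_w}$ is finite. All positions are non-negative, and auxiliary facts only increase the second coordinate. Therefore every fact $\alpha(i,j)$ has $j\ge i+2$. This proves item~2. \qed

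\end{document}
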